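# Infinite networks: An elementary construction of minimal cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the minimal transportation cost theorem of Fuchssteiner and Morisse, with a sign misprint corrected. The optimal flow is obtained as an almost everywhere limit from a single minimizing sequence of a smooth functional. Only calculus and the theorems of Fatou and Fubini are used; there is no extension, separation, minimax or compactness argument. The nodes form an arbitrary measurable space, the cost is integrable and the capacity is σ-finite. Demand is imposed on the sets of finite incoming capacity, hence on all measurable sets if the capacity is finite. An example shows that for infinite capacity the theorem can fail if demand is imposed on all measurable sets.

**Keywords:** Minimal cost flows, measurable networks, duality, logistic function.

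## 1 The main result

In a finite network, let node $i$ consume the amount $\mu_i$ (a negative amount is a supply), and let the arc from $k$ to $i$ have capacity $\tau_{k,i}$ and unit cost $\gamma_{k,i}$. If demand can be met at all, then by linear programming duality the least cost of meeting it is

$$\max_{f\ge0}\ \Big\{\sum_i \mu_i f_i-\sum_{k,i}\tau_{k,i}\,(f_i-f_k-\gamma_{k,i})^+\Big\},$$

where $a^+:=\max(a,0)$; see [4] for the classical theory. One may read $f_i$ as the price at node $i$. The first sum is then the net bill of the consumers, and the second is what a carrier earns by filling every profitable arc.

Fuchssteiner and Morisse [5] extended this formula to measurable spaces. They apply a Hahn-Banach theorem for preordered cones to a cone of function-valued maps, determine the least value of an extension at a given element, and recover the flow as a Radon-Nikodym density. Related theorems for finite measures on standard Borel spaces were proved with Hahn-Banach separation by Lovász [7, Theorem 4.6] and by Yu, Zhang and Zhou [12, Theorem 3.10]. A standard shortcut is to combine weak* compactness in $L^\infty$ with a minimax theorem such as Fan's [3], which leaves the work to those two results. For capacity constrained transport in Euclidean space, Korman, McCann and Seis [6] avoid separation by a quadratic penalty. They use weak* compactness once to solve the penalized problems and again to remove the penalty.

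The proof below needs none of these tools. We replace $a^+$ by $\log(1+e^a)$ and let the scale of the cost vary together with the prices. The bound on the cost then becomes one more linear inequality beside the demand inequalities, and the smoothing never has to be removed.

Let $(\Omega,\Sigma)$ be a measurable space. The data are a finite signed measure $\mu$ on $\Omega$ (consumption), a σ-finite positive measure $\tau$ on $\Omega\times\Omega$ (capacity) and a nonnegative $\gamma\in L^1(\tau)$ (cost). The pair $(x,y)$ is the arc from $x$ to $y$. We write $A^c$ for the complement of $A$, $\chi_A$ for its characteristic function, and

$$\nabla f(x,y):=f(y)-f(x).$$

An *admissible flow* is a measurable $\nu:\Omega\times\Omega\to[0,1]$, the fraction of capacity in use, such that

$$\mu(A)\le\int_{A^c\times A}\nu\,d\tau-\int_{A\times A^c}\nu\,d\tau=\int\nu\,\nabla\chi_A\,d\tau \tag{1.1}$$

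for every $A\in\Sigma$ with $\tau(A^c\times A)<\infty$. For finite $\tau$ this means every $A\in\Sigma$. A *local price system* is a measurable $f:\Omega\to[0,\infty)$ which is $|\mu|$-integrable. The *transportation cost*, the *consumption cost* and the *optimal transportation profit* are

$$\Gamma(\gamma,\nu):=\int\nu\gamma\,d\tau,\qquad C(f):=\int f\,d\mu,\qquad \rho(f,\gamma):=\int(\nabla f-\gamma)^+d\tau .$$

**Minimal transportation cost theorem:** *If an admissible flow exists, then some admissible flow $\nu$ satisfies*

$$\Gamma(\gamma,\nu)=\sup\{C(f)-\rho(f,\gamma)\mid f\text{ local price system}\}, \tag{1.2}$$

*and no admissible flow has smaller cost.*

This wording differs from [5] in three points. We have corrected the sign of the price difference in $\rho$, and we have specified the sets in (1.1) for infinite $\tau$. If either change is omitted, the statement is false. Finally, [5] lets flows take certain negative values, which has no effect on the result. These points are verified in section 4, which the proof does not use.

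## 2 The principal tool

Put $\varphi(a):=\log(1+e^a)$, so that $a^+\le\varphi(a)\le a^++\log2$. For real $a,b,h$, with $p:=\varphi'(a)=e^a/(1+e^a)$ and $q:=\varphi'(b)$, we have

$$\varphi(a+h)-\varphi(a)=\log(1-p+pe^h)\le h^+, \tag{2.3}$$

$$(p-q)^2\le\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big). \tag{2.4}$$

The first line is immediate. For the second, call its right side $D$. By the Cauchy-Schwarz inequality in $\mathbb R^2$,

$$1-D\le e^{-D}=\big(\sqrt{pq}+\sqrt{(1-q)(1-p)}\,\big)^2\le(p+1-q)(q+1-p)=1-(p-q)^2 .$$

The next lemma says that linear inequalities for a function $0\le\nu\le1$ have a common solution if they form a convex cone and each can be solved separately.

**Lemma 1** *Let $\tau$ be a σ-finite measure on a measurable space $X$. Let $\mathcal K$ be a nonempty set of pairs $(u,c)$, with $u:X\to\mathbb R$ measurable and $c\in\mathbb R$, closed under addition and under multiplication by positive numbers. Suppose that*

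$$c\le\int u^+d\tau<\infty\quad\text{for all }(u,c)\in\mathcal K.$$

*Then there is a measurable $\nu:X\to[0,1]$ with $c\le\int\nu u\,d\tau$ for all $(u,c)\in\mathcal K$.*

**Proof:** We may assume that $\tau$ is finite: otherwise take an integrable $w>0$ and replace $d\tau$ by $w\,d\tau$ and each $u$ by $u/w$. Then

$$F(u,c):=\int\varphi(u)\,d\tau-c$$

is finite and nonnegative on $\mathcal K$. Choose $k_n=(u_n,c_n)\in\mathcal K$ with $F(k_n)\le\inf_{\mathcal K}F+4^{-n}$, and put $\nu_n:=\varphi'(u_n)$. By (2.4),

$$\int(\nu_{n+1}-\nu_n)^2d\tau\le F(k_n)+F(k_{n+1})-2F\big(\tfrac{k_n+k_{n+1}}2\big)\le2\cdot4^{-n}.$$

So $\sum_n2^n(\nu_{n+1}-\nu_n)^2$ is integrable. At almost every point, therefore, $|\nu_{n+1}-\nu_n|=O(2^{-n/2})$, and $\nu_n$ converges almost everywhere to a measurable $\nu:X\to[0,1]$.

Now fix $k=(u,c)\in\mathcal K$ and $t>0$. Since $k_n+tk\in\mathcal K$, (2.3) gives

$$-4^{-n}\le F(k_n+tk)-F(k_n)=\int\log(1-\nu_n+\nu_ne^{tu})\,d\tau-tc .$$

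The integrands are bounded above by the integrable function $tu^+$. Letting $n\to\infty$, we obtain from Fatou's lemma

$$c\le\int\frac1t\log(1-\nu+\nu e^{tu})\,d\tau .$$

This integrand is at most $u^+$ and tends to $\nu u$ as $t\downarrow0$. A second use of Fatou's lemma gives $c\le\int\nu u\,d\tau$. ■

The statement of Lemma 1 is of Mazur-Orlicz type [8], and the devices in its proof have precedents. Linear conditions are solved through the derivative of a smooth potential in the proof of Gordan's theorem in [1, section 2.2] and in Rogers' construction of martingale measures [9]. The midpoint estimate follows the Hilbert space projection theorem and its entropy version by Csiszár [2]. The entropy conjugate to $\varphi$ is used to regularize capacity constrained transport in [11]. Closest to our convergence step is a theorem of Telgarsky, Dudík and Schapire [10], by which the fitted probabilities converge along every minimizing sequence of a logistic risk. They construct the limit from a duality theorem, whereas here duality is deduced from the limit.

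## 3 Construction of the minimal cost flow

Let $S$ be the supremum in (1.2), and let $\mathcal P$ be the convex cone of local price systems with $\int(\nabla f)^+d\tau<\infty$. As $\gamma$ is integrable, these are exactly the price systems with $\rho(f,\gamma)<\infty$, so only they contribute to $S$. The sets occurring in (1.1) are those with $\chi_A\in\mathcal P$.

*Every admissible flow $\nu$ costs at least $S$.* This is the usual level set argument. For $f\in\mathcal P$ and $A_s:=\{f>s\}$ we have

$$f=\int_0^\infty\chi_{A_s}\,ds,\qquad(\nabla f)^\pm=\int_0^\infty(\nabla\chi_{A_s})^\pm\,ds .$$

In particular $\int_0^\infty\tau(A_s^c\times A_s)\,ds=\int(\nabla f)^+d\tau<\infty$, so (1.1) applies to $A_s$ for almost every $s>0$. We integrate it over $s$. Fubini's theorem applies because the positive part is integrable, and gives

$$C(f)\le\int\nu\,\nabla f\,d\tau=\Gamma(\gamma,\nu)+\int\nu\,(\nabla f-\gamma)\,d\tau\le\Gamma(\gamma,\nu)+\rho(f,\gamma). \tag{3.5}$$

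*Some admissible flow costs at most $S$.* Since an admissible flow exists, (3.5) shows $S<\infty$, and $f=0$ shows $S\ge0$. The set

$$\mathcal K:=\{(\nabla f-\lambda\gamma,\ C(f)-\lambda S)\mid f\in\mathcal P,\ \lambda>0\}$$

is closed under addition and under multiplication by positive numbers. The definition of $S$, applied to $f/\lambda$, gives

$$C(f)-\lambda S\le\int(\nabla f-\lambda\gamma)^+d\tau<\infty .$$

Hence Lemma 1 provides a measurable $\nu:\Omega\times\Omega\to[0,1]$ with

$$C(f)-\lambda S\le\int\nu\,\nabla f\,d\tau-\lambda\,\Gamma(\gamma,\nu)\qquad\text{for all }f\in\mathcal P,\ \lambda>0 .$$

Taking $f=\chi_A\in\mathcal P$ and letting $\lambda\downarrow0$ yields (1.1), so $\nu$ is admissible. Taking $f=0$ yields $\Gamma(\gamma,\nu)\le S$. Together with (3.5), this proves the theorem. ■

For finite $\tau$ the proof also describes the flow. There are price systems $f_n$ and numbers $\lambda_n>0$ such that, for almost every arc,

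$$\nu(x,y)=\lim_{n\to\infty}\frac1{1+\exp\big(\lambda_n\gamma(x,y)+f_n(x)-f_n(y)\big)} .$$

## 4 Comparison with the original formulation

i) *The sign.* In [5] the profit on the arc $(x,y)$ is printed with $f(x)-f(y)$, although the functional $p_f$ from which it is derived there uses $f(y)-f(x)$. The latter is correct. Take a single arc $(a,b)$ of capacity 1 and cost 0, and let $\mu=\delta_b-\delta_a$. Then $\nu=1$ is admissible, but with the printed sign the prices $n\chi_{\{b\}}$ make the supremum infinite.

ii) *Infinite capacity.* The definition in [5] does not restrict the sets in (1.1). The proof there tests demand with $\chi_A$, which lies in its space of prices only if $\tau(\Omega\times A)<\infty$. Our theorem covers all these sets.

It cannot be extended to all of $\Sigma$. Let $\Omega=\{a,b\}\cup\mathbb N$ and $\mu=\delta_b-\delta_a$. Give the arcs $(a,n)$ and $(n,b)$ capacity 1 and cost $2^{-n}$, and all other arcs capacity and cost 0. Then $\tau$ is σ-finite and $\gamma\in L^1(\tau)$. The unit flow along $a\to n\to b$ satisfies (1.1) for every $A$ and costs $2^{1-n}$, so $S=0$ by (3.5). But a flow of cost 0 vanishes almost everywhere, and so violates the inequality for $A=\{b\}$.

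iii) *Negative values.* In [5] a flow is a function $\nu\in L^\infty(\tau)$ with $\nu\le1$ which satisfies the demand inequalities for all $A\in\Sigma$, and positivity is required only in the form $\int_{B\times A}\nu\,d\tau\ge0$ for disjoint $A,B$. It is also assumed that $\gamma(y,y)=0$ for almost all $y$, which we understand with respect to the marginal $\tau(\Omega\times\cdot)$ used there. We claim that $\nu^+$ is then admissible in our sense and has the same cost as $\nu$.

The demand inequality for $A$ makes the outflow from $A$ finite, so $\nu\,d\tau$ is a finite signed measure on $A\times A^c$. It is nonnegative on measurable rectangles, hence nonnegative by the monotone class theorem. Thus $\nu=\nu^+$ almost everywhere on each set $A\times A^c$, and $\nu^+$ satisfies (1.1).

Like every product measurable function, $\gamma$ is $\Sigma_0\otimes\Sigma_0$-measurable for a σ-algebra $\Sigma_0$ generated by countably many sets $B_n\in\Sigma$. We take this family closed under complements. On $\bigcup_nB_n\times B_n^c$ we have $\nu=\nu^+$ almost everywhere. Outside this union, $x$ and $y$ belong to the same sets of $\Sigma_0$, so $\gamma(x,y)=\gamma(y,y)=0$ almost everywhere. Hence $\nu\gamma=\nu^+\gamma$ almost everywhere, which proves the claim.

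Consequently the hypothesis of [5] implies ours, and our flow costs no more than any flow allowed there. Whenever $\tau(A^c\times A)<\infty$ for all $A\in\Sigma$, in particular for finite $\tau$, it is also admissible in the unrestricted sense of [5].
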